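# Necessary and sufficient conditions for the $L_p$-consistency of wavelet density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the resolution levels $j=j_n$ at which the linear wavelet density estimator is $L_p$-consistent for every density in $L_p(\mathbb R)$, and for every uniformly continuous density when $p=\infty$. For direct data and a scaling function with a bounded, decreasing, integrable majorant, the conditions are $j\to\infty$ together with $2^j=o(n)$ for finite $p$, or $j2^j=o(n)$ for $p=\infty$. For the Meyer deconvolution estimator we give necessary and sufficient conditions for every $1\le p<\infty$ and every known noise law whose Fourier transform has no zeros. For ordinary smooth noise of order $\beta>0$ the condition accompanying $j\to\infty$ is $2^{j(1+\beta p/(p-1))}=O(n)$ if $1<p<2$, $2^{j(1+2\beta)}=o(n)$ if $2\le p<\infty$, and $j2^{j(1+2\beta)}=o(n)$ if $p=\infty$. If the noise has a density, no deterministic sequence of levels makes this estimator $L_1$-consistent for all densities. A data-driven level does so, and it works for all $1\le p\le\infty$ at once.

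**Keywords:** density estimation; wavelet; deconvolution; $L_p$ norm; universal consistency; complete convergence

## 1 Introduction

Wavelet density estimators are usually assessed by their convergence rates over smoothness classes [1, 2]. When nothing is known about the smoothness or the tails of the density $f$, the first question is whether $\|\hat f_n-f\|_p$ tends to zero at all. The linear estimator has one tuning parameter, the resolution level $j_n$, so the problem is to describe the sequences $(j_n)$ for which it does.

For kernel estimators, direct data and $p=1$, Devroye [3] found the exact bandwidth conditions. Chacón and Rodríguez-Casal [4] proved universal $L_1$-consistency of wavelet estimators. Geng and Wang [5] obtained mean $L_p$-consistency for compactly supported scaling functions, with $2^j\sim n^{1/2}$ for finite $p$, and with $2^j\sim n^{1/4}$ and a tail condition for $p=\infty$. They also treated noise whose Fourier transform has a polynomial lower bound. For $p<2$ that result needs a compactly supported density and a truncated estimator. Liu and Xu [6] studied size-biased samples, and Giné and Nickl [7] found exact sup-norm rates.

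In deconvolution, Devroye [8] built a truncated kernel estimator that is $L_1$-consistent for all densities when the Fourier transform of the noise is nonzero almost everywhere; see also Meister [9]. Liu and Zeng [10] proved strong $L_p$-consistency of a wavelet estimator when this transform has no zeros. For the Meyer estimator of [11, 12], Lounici and Nickl [13] gave sup-norm upper bounds without tail conditions. Goldenshluger and Lepski [14] and Rebelles [15] gave $L_p$ upper bounds for kernel estimators with $p>1$. Such bounds give sufficient conditions on the smoothing parameter. As far as we know, they have not been matched by necessary conditions for general noise.

This paper gives conditions that are both necessary and sufficient. Section 2 collects the tools. Section 3 treats a class of estimators that includes the direct one, and gives an exact criterion at each individual density when $j_n\to\infty$. Section 4 contains the main results, Theorems 4.2 and 4.4. They characterize universal $L_p$-consistency of the Meyer estimator for all $1\le p<\infty$ and all noise laws with a zero-free Fourier transform. For ordinary smooth noise of order $\beta>0$, in the sense of (13) below, the answer is $j_n\to\infty$ together with the following condition.

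| Loss | Necessary and sufficient condition |
|---|---|
| $p=1$ | no deterministic sequence works |
| $1<p<2$ | $2^{j_n(1+\beta p/(p-1))}=O(n)$ |
| $2\le p<\infty$ | $2^{j_n(1+2\beta)}=o(n)$ |
| $p=\infty$ (uniformly continuous $f$) | $j_n2^{j_n(1+2\beta)}=o(n)$ |

The boundary case is consistent for $1<p<2$ and inconsistent for $p\ge2$. The failure at $p=1$ occurs for every noise law with a density, and Theorem 4.6 removes it by a data-driven level. For general noise we do not characterize the case $p=\infty$, nor complete convergence when $p\ge2$.

## 2 Scaling functions and auxiliary lemmas

Let $p'$ be the exponent conjugate to $p$. For $p<\infty$, $\mathcal D_p$ is the set of probability densities in $L_p(\mathbb R)$. The set $\mathcal D_\infty$ consists of the uniformly continuous densities, which are bounded. Levels $j$ are nonnegative integers, and throughout
$$N=2^j .$$
We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and $j$, and $A\sim B$ if also $B\lesssim A$. In limits as $n\to\infty$ it is understood that $j=j_n$.

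Let $\varphi$ be the real orthonormal scaling function of a multiresolution analysis $(V_j)$. Put $\varphi_{jk}=N^{1/2}\varphi(N\cdot-k)$ and $K_jf=\sum_k\langle f,\varphi_{jk}\rangle\varphi_{jk}$. We always assume the following.

**Condition S** $|\varphi(x)|\le\Phi(|x|)$ a.e., where $\Phi$ is bounded, nonincreasing and integrable on $[0,\infty)$.

**Lemma 2.1** (see [2, Chapter 8]) *Let $1\le p\le\infty$.*

(i) $\|\sum_k\lambda_k\varphi_{jk}\|_p\sim N^{1/2-1/p}\|\lambda\|_{\ell_p}$, *uniformly in $\lambda$.*

(ii) *The $K_j$ are uniformly bounded projections on $L_p$, and $\|K_jf-f\|_p\to0$ for $f\in\mathcal D_p$.*

(iii) $(\int\varphi)\sum_k\varphi(x-k)=1$ *a.e.*

We observe $Y_i=X_i+\epsilon_i$, $1\le i\le n$, where all the $X_i$ and $\epsilon_i$ are independent. The $X_i$ have density $f$ and the $\epsilon_i$ have a known law $g$, which need not have a density. Thus $Y_i$ has density $f_Y=f*g$. Direct data correspond to $g=\delta_0$.

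For a function $u$ put
$$a_l(u)=\operatorname*{ess\,sup}_{[l,l+1)}|u|,\qquad \|u\|_{W_p}=\|(a_l(u))_l\|_{\ell_p},\qquad w_p(u)=\int_0^1\|(u(y-k))_k\|_{\ell_p}\,dy .$$
Then $w_p(u)\le\|u\|_p\le\|u\|_{W_p}$.

**Definition 2.2** Real functions $(u_j)_{j\ge0}$ with $\|u_j\|_{W_1}<\infty$ form a *dual family* if
$$Eu_j(y+N\epsilon_1)=\varphi(y)\ \text{ a.e.},\qquad \|u_j\|_{W_p}\lesssim w_p(u_j)\quad(1\le p\le\infty).$$
The family is *regular of order $\beta\ge0$* if in addition
$$\|u_j\|_{W_1}\lesssim N^\beta,\qquad \operatorname*{ess\,inf}_y\ \max_k|u_j(y-k)|\gtrsim N^\beta .$$

The estimator associated with a dual family is
$$\hat f_{n,j}=\sum_k\hat\alpha_{jk}\varphi_{jk},\qquad \hat\alpha_{jk}=\frac{N^{1/2}}n\sum_{i=1}^nu_j(NY_i-k),\qquad \hat f_n=\hat f_{n,j_n}. \tag{1}$$
It satisfies
$$E(\hat\alpha_{jk}\mid X_1,\dots,X_n)=\frac1n\sum_{i=1}^n\varphi_{jk}(X_i),\qquad E\hat f_{n,j}=K_jf. \tag{2}$$
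We call $\hat f_n$ *$L_p$-consistent at $f$* if $\|\hat f_n-f\|_p\to0$. The convergence may be in probability, in mean, or complete. Complete convergence means that $\sum_nP(\|\hat f_n-f\|_p>\eta)<\infty$ for all $\eta>0$, and it implies almost sure convergence. *Universal* consistency means consistency at every $f\in\mathcal D_p$.

Let $I_m=[m/N,(m+1)/N)$, $\pi_m=P(Y_1\in I_m)$ and $B_m=\#\{i:Y_i\in I_m\}$. For $p<\infty$ define
$$\psi_p(t)=\begin{cases}t,&0\le t\le1,\\ t^{p/2},&t>1,\end{cases}\qquad \Psi_p=\frac1n\sum_m\psi_p(n\pi_m).$$

**Lemma 2.3** *Let $f$ be a density and $1\le p<\infty$.*

(i) *If $B$ is binomial $(n,\pi)$, then $EB^{p/2}\sim\psi_p(n\pi)$, with constants depending only on $p$.*

(ii) *There is $c>0$ such that, for large $j$, at least $cN$ cells have $\pi_m\ge c/N$. Also $Eh(NY_1)-\int_0^1h\to0$ as $j\to\infty$, uniformly over $1$-periodic $h$ with $0\le h\le1$.*

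(iii) *If $p<2$ and $N/n\to0$, then $\Psi_p\to0$.*

(iv) *If $p\ge2$ and $f\in\mathcal D_p$, then $\Psi_p\lesssim1+(n/N)^{p/2-1}$.*

*Proof* (i) With $k=\lceil p/2\rceil$ we have $EB^k\lesssim\max\{n\pi,(n\pi)^k\}$. The upper bound follows from $B^{p/2}\le B^k$ when $n\pi\le1$, and from Jensen's inequality otherwise. For the lower bound, $P(B\ge1)\ge n\pi/2$ when $n\pi\le1$. Otherwise the Paley–Zygmund inequality gives $P(B\ge n\pi/2)\ge1/8$.

(ii) The dyadic averages $\bar f_j=\sum_mN\pi_m1_{I_m}$ converge to $f_Y$ in $L_1$. Hence $|\{\bar f_j\ge c\}|\ge c$ for some $c>0$ and all large $j$. Moreover $\int h(Ny)\bar f_j(y)\,dy=\int_0^1h$.

(iii) Here $\psi_p(t)=\min\{t,t^{p/2}\}$. For an integer $R\geq1$, Hölder's inequality over the $2RN$ cells in $[-R,R)$ gives
$$\Psi_p\le P(|Y_1|>R)+(2RN/n)^{1-p/2}.$$
Let $n\to\infty$ and then $R\to\infty$.

(iv) Use $\psi_p(t)\le t+t^{p/2}$ and $\sum_m\pi_m^{p/2}\le N^{1-p/2}\|f\|_{p/2}^{p/2}$. □

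Below, $\sigma_1,\sigma_2,\dots$ are independent random signs, independent of the data. We use symmetrization, the contraction principle, and the inequalities of Khintchine, Rosenthal and McDiarmid in their standard forms [16, 17]. We also need the inequalities of Hoffmann-Jørgensen and Talagrand.

**Lemma 2.4** (see [16, Proposition 6.8] and [18]) *Let $\zeta_1,\dots,\zeta_n$ be independent centred elements of a separable Banach space with $\|\zeta_i\|\le b$, and let $S=\sum_i\zeta_i$.*

(i) *If the $\zeta_i$ are symmetric, $q\ge1$ and $P(\|S\|>t)\le(8\cdot3^q)^{-1}$, then $E\|S\|^q\le2\cdot3^q(b^q+t^q)$.*

(ii) *If $\sum_iE\lambda(\zeta_i)^2\le\tau^2$ for all linear functionals $\lambda$ of norm at most one, then for an absolute constant $C$ and all $t>0$,*
$$P\big(\|S\|>2E\|S\|+C(\tau\sqrt t+bt)\big)\le e^{-t}.$$

Fix $p$ and put $\kappa=N^{1/p'}/n$, $b=\kappa\|u_j\|_{W_p}$ and $\xi(y)=(u_j(Ny-k))_k$. We regard $\xi(y)$ as an element of $\ell_p$, or of $c_0$ if $p=\infty$. Then $\kappa\|\xi(Y_i)\|_p\le b$ almost surely. Define
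$$Z=\kappa\sum_i\big(\xi(Y_i)-E\xi(Y_i)\big),\qquad Z^\circ=\kappa\sum_i\sigma_i\xi(Y_i).$$
For $f\in\mathcal D_p$, Lemma 2.1 gives
$$\|\hat f_{n,j}-K_jf\|_p\sim\|Z\|_p,\qquad n\kappa\|E\xi(Y_1)\|_p\sim\|K_jf\|_p\lesssim1. \tag{3}$$
For $p<\infty$, Khintchine's inequality gives
$$E\|Z^\circ\|_p^p\sim Q:=\kappa^p\sum_kE\Big(\sum_iu_j(NY_i-k)^2\Big)^{p/2}. \tag{4}$$

**Lemma 2.5** *Let $1\le p\le\infty$ and $f\in\mathcal D_p$. If $j_n\to\infty$, the following are equivalent:*

(a) *$\|\hat f_n-f\|_p\to0$ in probability;*

(b) *$E\|\hat f_n-f\|_p^q\to0$ for every $q\ge1$;*

(c) *$E\|Z^\circ\|_p\to0$.*

*For $p<\infty$ they are also equivalent to $Q\to0$. If $j_n\not\to\infty$, then* (a) *forces $K_jf=f$ for some $j$. Universal consistency in probability forces $j_n\to\infty$.*

*Proof* Let $j_n\to\infty$. The bias tends to zero, so (a) and (b) are statements about $Z$. Symmetrization and (3) give
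$$\tfrac12(E\|Z\|_p^q)^{1/q}\le(E\|Z^\circ\|_p^q)^{1/q}\le2(E\|Z\|_p^q)^{1/q}+O(n^{-1/2}).$$
In view of (4), it remains to prove that (a) implies (b).

Assume (a). We first show that $b\to0$. Replace $Y_1$ by an independent copy $Y_1'$ and subtract the two versions of $Z$. This shows that $\kappa\|\xi(Y_1)-\xi(Y_1')\|_p\to0$ in probability. Suppose that $b$ is bounded away from zero along a subsequence. Put $\zeta=\kappa\xi(Y_1)/b$ and $\zeta'=\kappa\xi(Y_1')/b$. These have norm at most one, so bounded convergence and (3) give
$$E\|\zeta\|_p\le E\|\zeta-\zeta'\|_p+\|E\zeta\|_p\to0$$
along the subsequence. But $\|\zeta\|_p=h(NY_1)$, where $h$ is $1$-periodic, $0\le h\le1$, and $\int_0^1h=w_p(u_j)/\|u_j\|_{W_p}\gtrsim1$. This contradicts Lemma 2.3(ii).

Now let $Z'$ be an independent copy of $Z$. The difference $Z-Z'$ tends to zero in probability and is a sum of independent symmetric terms of norm at most $2b$. By Jensen's inequality and Lemma 2.4(i), $E\|Z\|_p^q\le E\|Z-Z'\|_p^q\to0$.

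Finally, $K_j\hat f_{n,j}=\hat f_{n,j}$ implies $\|K_jf-f\|_p\lesssim\|\hat f_{n,j}-f\|_p$. If $j_n=j$ infinitely often, (a) therefore gives $K_jf=f$. This cannot hold for all smooth compactly supported densities, because their span is dense in $L_2$ and $V_j\ne L_2$. □

**Lemma 2.6** *For $1\le p<\infty$ and $s=\min\{p,2\}$,*
$$Q\le\kappa^p\|u_j\|_{W_s}^p\sum_mEB_m^{p/2}\sim\|u_j\|_{W_s}^p\,(N/n)^{p-1}\,\Psi_p .$$

*Proof* With $a_l=a_l(u_j)$ we have, almost surely,
$$\sum_iu_j(NY_i-k)^2\le\sum_ma_{m-k}^2B_m. \tag{5}$$
Raise this to the power $p/2$ and sum over $k$. Use subadditivity of $t^{p/2}$ if $p\le2$, and Young's convolution inequality if $p>2$. Then apply Lemma 2.3(i). □

**Lemma 2.7** *Let $j_n\to\infty$ and let $\hat f_n$ be $L_p$-consistent in probability at $f\in\mathcal D_p$. Put $\tau^2=nb^2$ if $p<2$, and $\tau^2=N^{1/p'}\|u_j\|_{W_1}^2/n$ if $2\le p\le\infty$. If $(b+\tau^2)\log n\to0$, the convergence is complete.*

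*Proof* By Lemma 2.5, $E\|Z\|_p\to0$. We apply Lemma 2.4(ii) with $t=2\log n$, so we must check that $n\kappa^2E\langle\lambda,\xi(Y_1)\rangle^2\lesssim\tau^2$ when $\|\lambda\|_{p'}\le1$. This is clear for $p<2$. For $p\ge2$ we have $\|\lambda\|_2\le1$, and hence
$$E\langle\lambda,\xi(Y_1)\rangle^2\le\sum_m\pi_m\Big(\sum_k|\lambda_k|a_{m-k}\Big)^2\le\|u_j\|_{W_1}^2\max_m\pi_m .$$
Hölder's inequality gives $\max_m\pi_m\le N^{-1/p'}\|f\|_p$. □

## 3 Consistency in $L_p$ norm

For direct data take $u_j=\varphi$, so that (1) is the usual linear wavelet estimator. Condition S gives $\|\varphi\|_{W_1}<\infty$. By Lemma 2.1(iii), a fixed finite number of the terms $|\varphi(y-k)|$ have a sum bounded below for a.e. $y\in[0,1)$. Hence this is a dual family, regular of order $0$. We work with a general order $\beta$, because Section 4 needs the same theorems.

**Theorem 3.1** *Let the dual family be regular of order $\beta\ge0$. Let $1\le p<\infty$, $f\in\mathcal D_p$ and $j_n\to\infty$. Then $L_p$-consistency at $f$ in probability, in mean and in the complete sense are all equivalent to*
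$$N^{\beta p}(N/n)^{p-1}\Psi_p\to0. \tag{6}$$
*Condition (6) implies $N^{2\beta+1}=o(n)$. The converse holds if $p\ge2$ or $\beta=0$.*

*Proof* (i) We show that $Q$ has the order of the left side of (6). The upper bound is Lemma 2.6.

For the lower bound, choose $c_0>0$ with $\max_k|u_j(y-k)|\ge c_0N^\beta$ a.e., for all $j$. Let $S_j=\{l:a_l(u_j)\ge c_0N^\beta\}$. Since $\|u_j\|_{W_1}\lesssim N^\beta$, this set has at most $M$ elements, with $M$ independent of $j$. For a.e. $y\in I_m$ there is $k\in m-S_j$ with $|u_j(Ny-k)|\ge c_0N^\beta$. By the pigeonhole principle there are $k(m)\in m-S_j$ and $F_m\subset I_m$ such that
$$P(Y_1\in F_m)\ge\pi_m/M,\qquad |u_j(Ny-k(m))|\ge c_0N^\beta\quad(y\in F_m). \tag{7}$$
The map $m\mapsto k(m)$ is at most $M$-to-one. With $J_m=\{i:Y_i\in F_m\}$, Lemma 2.3(i) gives
$$Q\ge M^{-1}(c_0N^\beta\kappa)^p\sum_mE|J_m|^{p/2}\gtrsim N^{\beta p}(N/n)^{p-1}\Psi_p .$$
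By Lemma 2.5, consistency in probability and in mean are equivalent to (6).

(ii) Lemma 2.3(ii) gives $\Psi_p\gtrsim(N/n)\psi_p(n/N)$ for large $j$. So the left side of (6) is $\gtrsim1$ when $N\ge n$, and $\gtrsim(N^{2\beta+1}/n)^{p/2}$ when $N<n$. Thus (6) implies $N^{2\beta+1}=o(n)$. The converse follows from Lemma 2.3(iv) if $p\ge2$, and from Lemma 2.3(iii) if $p<2$ and $\beta=0$.

(iii) In Lemma 2.7 we have $b+\tau^2\lesssim N^\theta/n$ for some $\theta<2\beta+1$. Indeed $1/p'<1$, and $2/p'<1$ when $p<2$. Under (6), $N^\theta/n$ is therefore at most a negative power of $n$, and the convergence is complete. □

We turn to the uniform norm.

**Theorem 3.2** *Let the dual family be regular of order $\beta\ge0$. Let $f\in\mathcal D_\infty$ and $j_n\to\infty$. Then $L_\infty$-consistency at $f$ in probability, in mean and in the complete sense are all equivalent to*
$$jN^{2\beta+1}=o(n). \tag{8}$$

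*Proof* (i) Assume (8). Then $N^{2\beta+1}\log n=o(n)$, because either $N^{2\beta+1}\le\sqrt n$ or $\log n\lesssim j$. Take $q=\log n\ge2$ and bound the $\ell_\infty$ norm by the $\ell_q$ norm. Khintchine's inequality with constant $\sqrt q$, (5) and Young's inequality give
$$E_\sigma\|Z^\circ\|_\infty\le\kappa\sqrt q\,\|u_j\|_{W_2}\Big(\sum_mB_m^{q/2}\Big)^{1/q}\le\kappa\sqrt q\,\|u_j\|_{W_2}\,n^{1/q}\max_mB_m^{1/2}.$$
Since $Ee^{B_m}\le e^{2n\pi_m}$ and $\pi_m\le\|f\|_\infty/N$,
$$E\exp(\max_mB_m)\le1+\sum_m(e^{2n\pi_m}-1)\le1+2n\,e^{2n\|f\|_\infty/N}.$$
Hence $E\max_mB_m\lesssim n/N+\log n$, and
$$E\|Z^\circ\|_\infty\lesssim\sqrt{\frac{N^{2\beta+1}\log n}{n}}+\frac{N^{\beta+1}\log n}{n}\to0 .$$
Also $b+\tau^2\lesssim N^{2\beta+1}/n$. Lemmas 2.5 and 2.7 give mean and complete consistency.

(ii) Assume consistency in probability, so that $E\|Z^\circ\|_\infty\to0$. By (7) and Lemma 2.3(ii), there are $c_1>0$ and a finite set $\mathcal M$ with $|\mathcal M|\ge c_1N$ such that $P(Y_1\in F_m)\ge c_1/N$ for $m\in\mathcal M$.

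Condition on the data. For each $m\in\mathcal M$, multiply all the $\sigma_i$ with $i\in J_m$ by a new independent sign $\theta_m$. The $J_m$ are disjoint, and the law of $(\sigma_i)$ is unchanged. Multiply coordinate $k(m)$ of the resulting $Z^\circ$ by $\theta_m$ and average over $(\theta_m)$. Only the terms with $i\in J_m$ remain. Jensen's inequality, the contraction principle and (7) now give
$$E\|Z^\circ\|_\infty\ge\kappa\,E\max_{m\in\mathcal M}\Big|\sum_{i\in J_m}\sigma_iu_j(NY_i-k(m))\Big|\ge c_0N^\beta\frac Nn\,G, \tag{9}$$
where $G=E\max_{m\in\mathcal M}|\sum_{i\in J_m}\sigma_i|$.

A nonempty sum of signs has mean modulus at least one. So $G\ge P(Y_1\in\bigcup_{m\in\mathcal M}F_m)\ge c_1^2$, and (9) forces $n/N\to\infty$.

Put $s=\lceil c_1n/(2N)\rceil$. By Chebyshev's inequality, $P(|J_m|\ge s)\to1$ uniformly in $m\in\mathcal M$. For large $n$, therefore, with probability at least $1/2$, at least half of these sets have $s$ or more elements. Condition on data for which this happens, and let
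$$h=\min\{s,\lfloor\log_{11}(|\mathcal M|/2)\rfloor\},\qquad d=\lfloor s/h\rfloor .$$
In each such $J_m$ keep $h$ disjoint blocks of $d$ indices. By contraction, discarding all other indices does not increase the expected maximum.

By the Paley–Zygmund inequality, a sum of $d$ signs is at least $\sqrt d/2$ with probability at least $3/32>1/11$. There are at least $11^h$ independent groups of $h$ blocks. With probability at least $1-e^{-1}$, all the block sums in some group are at least $\sqrt d/2$. Thus
$$G\gtrsim h\sqrt d\gtrsim\min\{n/N,\sqrt{jn/N}\}.$$
By (9), $N^\beta\min\{1,\sqrt{jN/n}\}\to0$, which gives (8). □

Taking $\beta=0$ and using the last part of Lemma 2.5, we obtain the result for direct data.

**Corollary 3.3** *Let $g=\delta_0$, $u_j=\varphi$ and $1\le p\le\infty$. In each of the three senses, $\hat f_n$ is universally $L_p$-consistent if and only if $j_n\to\infty$ and*
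$$2^{j_n}=o(n)\quad(p<\infty),\qquad j_n2^{j_n}=o(n)\quad(p=\infty).$$
*These conditions are already necessary for consistency at a single $f\in\mathcal D_p$ with $K_jf\ne f$ for all $j$.*

**Remark** Corollary 3.3 contains Theorems 3.1 and 3.2 of [5], without compact support of $\varphi$ or decay of $f$. Its case $p=1$ is the wavelet form of Devroye's theorem [3], for which see [4], and we claim no novelty for that case. For Meyer wavelets, the sufficiency of (8) under a polynomial lower bound on the noise transform also follows from [13, Proposition 1].

## 4 Additive noise model

Write $\tilde v(t)=\int v(x)e^{-itx}dx$ and $\tilde g(t)=Ee^{-it\epsilon_1}$. Throughout this section we assume that
$$\tilde g(t)\ne0\quad\text{for all }t\in\mathbb R, \tag{10}$$
and that $\varphi$ is a Meyer scaling function. Specifically, $\tilde\varphi$ is real, even and $C^2$, equals $1$ on $[-2\pi/3,2\pi/3]$, and vanishes outside $[-4\pi/3,4\pi/3]$. The estimator of [5, 11, 12] is (1) with
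$$u_j(y)=\frac1{2\pi}\int e^{ity}\frac{\tilde\varphi(t)}{\tilde g(-Nt)}\,dt. \tag{11}$$
Our conditions are expressed through the deconvolution kernel
$$L_j(x)=Nu_j(Nx),\qquad\|L_j\|_p=N^{1/p'}\|u_j\|_p. \tag{12}$$
We call $g$ *ordinary smooth of order $\beta>0$* if $\tilde g\in C^1$ and, uniformly in $t$,
$$|\tilde g(t)|\sim(1+|t|)^{-\beta},\qquad|\tilde g'(t)|\lesssim(1+|t|)^{-\beta-1}. \tag{13}$$
Examples are the centred Laplace law, with $\beta=2$, and the gamma law of shape $\beta$.

Fix a Schwartz function $\rho$ with $\tilde\rho=1$ on $[-3\pi,3\pi]$.

**Lemma 4.1** (i) *If $v\in L_1$ and $\tilde v$ is supported in $[-3\pi,3\pi]$, then $\|v\|_{W_p}\le Cw_p(v)$ for $1\le p\le\infty$, with $C$ absolute.*

(ii) *The functions (11) form a dual family. In particular $\|u_j\|_{W_p}\sim\|u_j\|_p$.*

(iii) *Under (13) the family is regular of order $\beta$, and $\|L_j\|_p\sim N^{\beta+1/p'}$.*

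*Proof* (i) Let $\rho_l^*=\sup_{|x-l|\le1}|\rho(x)|$, a summable sequence. From $v=v*\rho$ we get
$$a_l(v)\le\int_0^1\sum_k|v(y+k)|\,\rho^*_{l-k}\,dy .$$
Apply the inequalities of Minkowski and Young.

(ii) Wiener's lemma [19, Chapter VIII] says that if $F\in L_1$ and $\tilde F$ has no zeros on a compact set, then $1/\tilde F$ agrees on that set with the transform of an integrable function. Apply it to the convolution of $\rho$ with the law of $-N\epsilon_1$, on the support of $\tilde\varphi$. This gives $u_j\in L_1$, so (i) applies. The function $u_j$ is real, and Fubini's theorem gives $Eu_j(y+N\epsilon_1)=\varphi(y)$.

(iii) On the support of $\tilde u_j$ we have
$$|\tilde u_j(t)|\lesssim(1+N|t|)^\beta,\qquad|\tilde u_j'(t)|\lesssim N(1+N|t|)^{\beta-1}.$$
Take a smooth partition of unity $(\chi_i)_{i\ge0}$ with $\chi_i$ supported where $1+N|t|\sim2^i$ and $|\chi_i'|\lesssim N2^{-i}$. Only indices $i\le j+O(1)$ contribute, and
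$$\|\tilde u_j\chi_i\|_2\lesssim2^{i\beta}(2^i/N)^{1/2},\qquad\|(\tilde u_j\chi_i)'\|_2\lesssim2^{i\beta}(N/2^i)^{1/2}.$$
Apply the Carlson–Beurling inequality $\|v\|_1\lesssim\|\tilde v\|_2^{1/2}\|\tilde v'\|_2^{1/2}$ to each piece. Since $\beta>0$, this gives $\|u_j\|_1\lesssim\sum_{i\le j+O(1)}2^{i\beta}\lesssim N^\beta$.

For every $y$, Parseval's identity gives
$$\sum_ku_j(y-k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_l\tilde u_j(t+2\pi l)e^{2\pi ily}\Big|^2dt\ge\frac1{2\pi}\int_{|t|\le2\pi/3}|\tilde u_j(t)|^2dt\gtrsim N^{2\beta},$$
because only $l=0$ contributes when $|t|\le2\pi/3$. Dividing by $\sum_k|u_j(y-k)|\lesssim N^\beta$ gives $\max_k|u_j(y-k)|\gtrsim N^\beta$. Hence $\|u_j\|_p\sim N^\beta$ for every $p$. □

The criterion takes different forms for $p<2$ and $p\ge2$. Neither theorem assumes anything about the noise beyond (10).

**Theorem 4.2** *Let $1\le p<2$. Universal $L_p$-consistency in probability, in mean and in the complete sense are all equivalent to*
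$$j_n\to\infty,\qquad2^{j_n}=o(n),\qquad\|L_{j_n}\|_p=O(n^{1-1/p}). \tag{14}$$
*If only the last condition fails, consistency in probability fails at some bounded, symmetric, unimodal density.*

*Proof* Put $\gamma_n=n^{1-p}\|L_j\|_p^p=n\kappa^p\|u_j\|_p^p$.

(i) Assume (14), so that $\gamma_n$ is bounded. Lemmas 2.6, 4.1(ii) and 2.3(iii) give $Q\lesssim\gamma_n\Psi_p\to0$ for every $f\in\mathcal D_p$. Also $b\lesssim n^{-1/p}$ and $\tau^2\lesssim n^{1-2/p}$. Lemmas 2.5 and 2.7 give mean and complete consistency.

(ii) Assume universal consistency in probability. By Lemma 2.5, $j_n\to\infty$ and the consistency holds in mean. By (2) and Jensen's inequality, the direct estimator based on $X_1,\dots,X_n$ is then consistent in mean as well. Corollary 3.3 gives $2^{j_n}=o(n)$.

(iii) Let $U_R$ be the uniform density on $[-R,R]$. We claim that for fixed $n$, $j$ and $\delta\in(0,1)$ there is an integer $R\geq1$ such that
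$$Q\ge\delta\gamma_n/4\quad\text{for every density }f\ge\delta U_R. \tag{15}$$
For $t>0$ put
$$\mu(t)=|\{|u_j|>t\}|,\qquad q_k(t)=\int1\{|u_j(Ny-k)|>t\}\,(U_R*g)(y)\,dy .$$
Since $U_R*g\le1/(2R)$, we have $q_k(t)\le\mu(t)/(2RN)$. The function $y\mapsto\#\{k:|u_j(Ny-k)|>t\}$ has period $1/N$ and mean $\mu(t)$. Its integral against any translate of $U_R$ is therefore $\mu(t)$, and so $\sum_kq_k(t)=\mu(t)$.

If $n\mu(t)\le2RN$, then $n\delta q_k(t)\le1$ for all $k$. Since $f_Y\ge\delta\,U_R*g$, it follows that
$$P\big(\max_i|u_j(NY_i-k)|>t\big)\ge1-(1-\delta q_k(t))^n\ge n\delta q_k(t)/2 .$$
Consequently
$$Q\ge\kappa^p\sum_kE\max_i|u_j(NY_i-k)|^p\ge\frac{\delta n\kappa^p}2\int_0^\infty pt^{p-1}\mu(t)\,1\{n\mu(t)\le2RN\}\,dt .$$
As $R\to\infty$ the right side increases to $\delta\gamma_n/2$. This proves (15).

(iv) Suppose that $j_n\to\infty$ and $\gamma_n$ is unbounded. Choose $n_1<n_2<\cdots$ with $\gamma_{n_\nu}\ge2^\nu$. Let $R_\nu$ be given by (15) for $n=n_\nu$, $j=j_{n_\nu}$ and $\delta=2^{-\nu}$. The density
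$$f=\sum_{\nu\ge1}2^{-\nu}U_{R_\nu}$$
is bounded, symmetric and unimodal. It has $Q\ge1/4$ along $(n_\nu)$, so by Lemma 2.5 the estimator is not consistent in probability at $f$. □

**Corollary 4.3** *Some deterministic sequence $(j_n)$ gives universal $L_1$-consistency if and only if $g$ has a convolution inverse among the finite signed measures. If $g$ has a density, there is no such sequence.*

*Proof* Let $\check g$ be the law of $-\epsilon_1$. Then $L_j*\check g=N\varphi(N\cdot)$, and the right side tends weak-$*$ to $\delta_0$. If (14) holds with $p=1$, a subsequence of the measures $L_{j_n}(x)\,dx$ has a weak-$*$ limit $\nu$. Convolution with $\check g$ is weak-$*$ continuous, so $\nu*\check g=\delta_0$.

Conversely, if $\nu*\check g=\delta_0$, then $L_j=N\varphi(N\cdot)*\nu$ is bounded in $L_1$. Any $j_n\to\infty$ with $2^{j_n}=o(n)$ then satisfies (14).

Invertibility implies $\inf|\tilde g|>0$. The Riemann–Lebesgue lemma excludes this when $g$ has a density. □

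**Remark** The quantity $n^{1/p-1}\|L_j\|_p$ is the known upper bound on the stochastic error for $1<p<2$ [14, 15]. It yields consistency when it tends to zero. Theorem 4.2 shows that its boundedness is the exact requirement. Corollary 4.3 differs from the absence of *uniformly* $L_1$-consistent estimators over Nikol'skii classes [20]. Here the failure occurs at one fixed density, although universally consistent estimators exist [8].

Now let $2\le p<\infty$ and $r=p/2$. Define
$$T_jh(x)=\int L_j(y-x)^2\,(h*g)(y)\,dy,\qquad \Lambda_j=\Big(\sum_{m\in\mathbb Z}\Big(\int_m^{m+1}L_j^2\Big)^r\Big)^{1/r},$$
$$\Gamma_j=\sup\{\|T_jh\|_r:\ h\ge0,\ \|h\|_1\le1,\ \|h\|_p\le1\}.$$
The numbers $\Lambda_j$ and $\Gamma_j$ depend only on $j,p,\varphi$ and $g$, and both are at most $\|L_j\|_2^2$. We also write $\|G\|_{r,1}=\sum_m\|G1_{[m,m+1]}\|_r$.

**Theorem 4.4** *Let $2\le p<\infty$. Universal $L_p$-consistency in probability and in mean are both equivalent to*
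$$j_n\to\infty,\qquad2^{j_n}=o(n),\qquad\Lambda_{j_n}=o(n),\qquad\Gamma_{j_n}=O(n). \tag{16}$$
*The last condition may be omitted if $p=2$, or if $g$ has a density with $\|g\|_{r,1}<\infty$.*

*Proof* (i) We first note that
$$\|L_j^2(\pm\,\cdot)*G\|_r\le2\Lambda_j\|G\|_{r,1}. \tag{17}$$
It suffices to take $G$ supported in a unit interval. The functions $(L_j^21_{[m,m+1]})*G$ then have $L_r$ norm at most $\|G\|_r\int_m^{m+1}L_j^2$, and almost every point lies in at most two of their supports. This proves (17), since $\Lambda_j$ is invariant under reflection.

We have $T_jh=L_j^2(-\,\cdot)*h*g$. Hence $\|T_jh\|_r\le2\Lambda_j\|h\|_{r,1}$. If $g$ has a density, we also get $\Gamma_j\le2\Lambda_j\|g\|_{r,1}$. For $p=2$ we have $\Gamma_j\le\|L_j\|_2^2=\Lambda_j$. This proves the last assertion of the theorem.

The spectrum of $L_j^2$ lies in $[-8\pi N/3,8\pi N/3]$. So $L_j^2=L_j^2*\rho_N$, where $\rho_N=N\rho(N\cdot)$ satisfies $\|\rho_N\|_{r,1}\lesssim N^{1-1/r}$. By (17),
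$$\|L_j\|_p^p=\|L_j^2\|_r^r\lesssim N^{r-1}\Lambda_j^r. \tag{18}$$

(ii) Observe that $Eu_j(NY_1-k)^2=N^{-2}T_jf(k/N)$, and put
$$V=\frac1{n^rN}\sum_k\big(T_jf(k/N)\big)^r .$$
Nonnegative i.i.d. variables $\eta_i$ satisfy
$$(nE\eta_1)^r\le E\Big(\sum_i\eta_i\Big)^r\lesssim(nE\eta_1)^r+nE\eta_1^r,$$
by the inequalities of Jensen and Rosenthal. Apply this in (4) and use Lemma 4.1(ii) and (18). We obtain
$$V\le Q\lesssim V+n^{1-p}\|L_j\|_p^p\lesssim V+(N/n)^{r-1}(\Lambda_j/n)^r. \tag{19}$$
Lemma 4.1(i), applied to the continuous function $T_jf(\cdot/N)$, gives $V\lesssim(\|T_jf\|_r/n)^r$.

(iii) Assume (16) and let $f\in\mathcal D_p$. Write $f=f_1+f_2$ with $f_1=f1_{[-R,R]}$. Then $\|f_1\|_{r,1}<\infty$ and
$$\frac{\|T_jf\|_r}n\le\frac{2\Lambda_j}n\|f_1\|_{r,1}+\frac{\Gamma_j}n\max\{\|f_2\|_1,\|f_2\|_p\}.$$
Let $n\to\infty$ and then $R\to\infty$. This gives $V\to0$, and hence $Q\to0$ by (19). Lemma 2.5 gives mean consistency.

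(iv) Assume universal consistency in probability. The first two conditions in (16) follow as in part (ii) of the proof of Theorem 4.2. By Lemma 2.5 and (19), $V\to0$ for every $f\in\mathcal D_p$.

Take $f=U_R$, with $R$ so large that $P(|\epsilon_1|\le R-2)\ge1/2$. Then $f_Y\ge1/(4R)$ on $[0,2]$. For each integer $m$, the $N$ points $k/N$ with $-k/N\in(m-1,m]$ satisfy
$$T_jf(k/N)\ge\frac1{4R}\int_m^{m+1}L_j^2 .$$
Hence $V\ge(\Lambda_j/(4Rn))^r$, and $\Lambda_{j_n}=o(n)$.

Suppose finally that $\Gamma_{j_n}/n$ is unbounded. Choose $n_1<n_2<\cdots$ and $h_\nu\ge0$ with $\|h_\nu\|_1\le1$, $\|h_\nu\|_p\le1$ and $\|T_jh_\nu\|_r\ge4^\nu n_\nu$ at $j=j_{n_\nu}$. The average of $N^{-1}\sum_k(T_jh_\nu(s+k/N))^r$ over $s\in[0,1/N)$ equals $\|T_jh_\nu\|_r^r$. Since $T_j$ commutes with translations, we may translate $h_\nu$ so that
$$N^{-1}\sum_k\big(T_jh_\nu(k/N)\big)^r\ge(4^\nu n_\nu)^r .$$
Let $f=c\sum_{\nu\ge1}2^{-\nu}h_\nu$, where $c\ge1$ makes $f$ a density. Then $f\in\mathcal D_p$ and $V\ge2^{\nu r}$ at $n=n_\nu$, a contradiction. □

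**Remark** For $p=2$, (16) reduces to the classical variance condition $\|L_{j_n}\|_2^2=o(n)$ with $j_n\to\infty$. Under the assumption $|\tilde g(t)|\gtrsim(1+t^2)^{-\beta/2}$ of [5] we have $\|L_j\|_2^2\lesssim N^{2\beta+1}$. So (16) holds whenever $j\to\infty$ and $N^{2\beta+1}=o(n)$. This contains Theorem 4.1 of [5]. Taking $p=2$ and applying Hölder's inequality on a bounded interval, it also contains Theorem 4.2 of [5].

**Corollary 4.5** *Let $g$ satisfy (13). No deterministic sequence $(j_n)$ gives universal $L_1$-consistency. For $1<p\le\infty$, universal $L_p$-consistency in any of the three senses holds if and only if $j_n\to\infty$ and*
$$2^{j_n(1+\beta p')}=O(n)\ \ (1<p<2),\qquad2^{j_n(1+2\beta)}=o(n)\ \ (2\le p<\infty),\qquad j_n2^{j_n(1+2\beta)}=o(n)\ \ (p=\infty).$$

*Proof* For $p<2$, insert $\|L_j\|_p\sim N^{\beta+1/p'}$ in (14). For $p\ge2$, apply Theorems 3.1 and 3.2, using Lemma 4.1(iii) and the last part of Lemma 2.5. □

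**Remark** For $p<2$, criterion (6) shows how the tails set the threshold at an individual density. Assume (13), $f\in\mathcal D_p$ and $j_n\to\infty$, and suppose that $f_Y(y)\sim(1+|y|)^{-a}$ with $1<a<2/p$. Then $\Psi_p\sim(N/n)^{1-1/a}$ for $N\le n$. Consistency at $f$ is therefore equivalent to
$$N^{1+\beta p/(p-1/a)}=o(n).$$
As $a$ decreases from $2/p$ to $1$, the exponent increases from $1+2\beta$ to $1+\beta p'$, which is infinite for $p=1$.

We finish by showing that the obstruction in Corollary 4.3 disappears when the level depends on the data. Consistent estimators are already known under (10) [8, 10]. The point here is that the full series (1) can be kept, with one rule for all $p$. The rule uses an empirical bound on the stochastic error, in the spirit of the Rademacher bounds in [13].

For $n\ge3$, with $B_m$ the cell counts at level $j$, put
$$\Delta_j=\|L_j\|_1\Big(\frac1n\sum_m\sqrt{B_m}+\sqrt{\frac{\log n}n}\Big).$$
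Let $\hat\jmath$ be the largest $j$ with $\Delta_j\le4^{-j}$, and let $\hat\jmath=0$ if there is none. Since $\|L_j\|_1\ge\int L_j=1$, every such $j$ belongs to the set
$$\mathcal J_n=\{j:4^j\|L_j\|_1\le\sqrt n\},$$
which has at most $n$ elements.

**Theorem 4.6** *Assume (10). For every $1\le p\le\infty$ and every $f\in\mathcal D_p$, $\|\hat f_{n,\hat\jmath}-f\|_p\to0$ completely and in mean.*

*Proof* By (3), (4), symmetrization and Lemma 2.6 with $p=1$, there is a constant $C_0$ such that
$$H_j=\|\hat f_{n,j}-K_jf\|_1-\frac{C_0\|L_j\|_1}n\sum_m\sqrt{B_m}$$
has $EH_j\le0$ for all $n$ and $j$. Changing one observation changes $H_j$ by at most $C_1\|L_j\|_1/n$, for a constant $C_1$. McDiarmid's inequality gives
$$P\big(H_j>2C_1\|L_j\|_1\sqrt{(\log n)/n}\big)\le n^{-8}.$$
So, outside an event of probability at most $n^{-7}$,
$$\|\hat f_{n,j}-K_jf\|_1\lesssim\Delta_j\quad\text{for all }j\in\mathcal J_n. \tag{20}$$

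Fix $j_0\ge1$. Parts (i) and (iii) of Lemma 2.3 give $E\Delta_{j_0}\to0$. By McDiarmid's inequality again, $P(\Delta_{j_0}>4^{-j_0})$ decreases exponentially in $n$. Outside this event we have $\hat\jmath\ge j_0$ and $\Delta_{\hat\jmath}\le4^{-\hat\jmath}$.

By Lemma 2.1(i), $\|v\|_p\lesssim2^j\|v\|_1$ for $v=\sum_k\lambda_k\varphi_{jk}$. Together with (20), this shows that outside an event of probability $O(n^{-7})$,
$$\|\hat f_{n,\hat\jmath}-f\|_p\le C2^{-j_0}+\sup_{j\ge j_0}\|K_jf-f\|_p,$$
with $C$ independent of $j_0$. The right side is arbitrarily small for large $j_0$, which proves complete convergence.

On the exceptional event we still have $\|\hat f_{n,\hat\jmath}\|_p\lesssim2^{\hat\jmath}\|L_{\hat\jmath}\|_1\lesssim\sqrt n$. Its contribution to the mean error therefore tends to zero. □

## References

1. Donoho, DL, Johnstone, IM, Kerkyacharian, G, Picard, D: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508-539 (1996)
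2. Härdle, W, Kerkyacharian, G, Picard, D, Tsybakov, A: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
3. Devroye, L: The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. Ann. Stat. **11**, 896-904 (1983)
4. Chacón, JE, Rodríguez-Casal, A: On the $L_1$-consistency of wavelet density estimates. Can. J. Stat. **33**, 489-496 (2005)
5. Geng, Z, Wang, J: The mean consistency of wavelet density estimators. J. Inequal. Appl. **2015**, 111 (2015)
6. Liu, Y, Xu, J: On the $L^p$-consistency of wavelet estimators. Acta Math. Sin. Engl. Ser. **32**, 765-782 (2016)
7. Giné, E, Nickl, R: Uniform limit theorems for wavelet density estimators. Ann. Probab. **37**, 1605-1646 (2009)
8. Devroye, L: Consistent deconvolution in density estimation. Can. J. Stat. **17**, 235-239 (1989)
9. Meister, A: Deconvolution Problems in Nonparametric Statistics. Springer, Berlin (2009)
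10. Liu, Y, Zeng, X: Strong $L^p$ convergence of wavelet deconvolution density estimators. Anal. Appl. **16**, 183-208 (2018)
11. Pensky, M, Vidakovic, B: Adaptive wavelet estimator for nonparametric density deconvolution. Ann. Stat. **27**, 2033-2053 (1999)
12. Fan, J, Koo, J: Wavelet deconvolution. IEEE Trans. Inf. Theory **48**, 734-747 (2002)
13. Lounici, K, Nickl, R: Global uniform risk bounds for wavelet deconvolution estimators. Ann. Stat. **39**, 201-231 (2011)
14. Goldenshluger, A, Lepski, O: Uniform bounds for norms of sums of independent random functions. Ann. Probab. **39**, 2318-2384 (2011)
15. Rebelles, G: Structural adaptive deconvolution under $L_p$-losses. Math. Methods Stat. **25**, 26-53 (2016). arXiv:1504.06246
16. Ledoux, M, Talagrand, M: Probability in Banach Spaces. Springer, Berlin (1991)
17. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
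18. Massart, P: About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab. **28**, 863-884 (2000)
19. Katznelson, Y: An Introduction to Harmonic Analysis, 3rd edn. Cambridge University Press, Cambridge (2004)
20. Lepski, O, Willer, T: Lower bounds in the convolution structure density model. Bernoulli **23**, 884-926 (2017)
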